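# The complexity of integer $k$-sum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A $k$-sum problem asks for a feasible solution that minimizes the sum of its $k$ largest costs. For 0–1 variables, and for totally unimodular systems with polynomially bounded integer variables, it reduces to polynomially many minisum problems. We show that, unless P = NP, this principle fails for general integer variables with data encoded in binary. Minimizing the sum of the two largest of $d_1x_1,\dots,d_nx_n$ over the nonnegative integer solutions of the single equation $x_1+\dots+x_n=B$ is NP-hard. The reduction applies to every convex ordered median objective with rational weights, except for the multiples of the sum and of the maximum, which are polynomially solvable. On totally unimodular systems, with $k$ part of the input, the $k$-sum problem remains NP-hard when the cost coefficients are polynomially bounded. It becomes polynomial, with no restriction on the size of the variables, when the number $q$ of distinct coefficients $d_j$ is fixed. Under the Exponential Time Hypothesis, the exponent of this algorithm is optimal up to a factor $O(\log q)$ when the objective may include a linear term.

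**Mathematics Subject Classification** 90C10 · 90C27 · 90C35 · 90C60

## 1 Introduction

The $k$-sum criterion interpolates between the minimax and the minisum criteria. A recurring theme of its theory is that it is no harder to optimize than the sum. Gupta and Punnen [5] studied it for combinatorial problems, and Punnen [16] proved that $k$-sum linear programming is polynomial. Punnen and Aneja [17] reduced 0–1 $k$-sum problems to a linear number of minisum problems. Bertsimas and Sim [1] obtained such a reduction in the presence of an additional linear term, and it has become a basic tool of robust optimization.

Puerto, Rodríguez-Chía and Tamir [15] developed these ideas into a common method for continuous, integer and combinatorial problems. They also asked how far the method extends to ordered median objectives. Their treatment of the integer case carries a restriction that the other two cases do not need: the constraint matrix is totally unimodular, and the variables must be bounded by a polynomial in the dimensions. Under that restriction they settle a conjecture of Punnen [16]. Goetzmann, Stiller and Telha [4] likewise obtained algorithms for robust integer programs whose running times depend on the magnitude of the variables.

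The restriction excludes integer flows with large supplies, and one might expect scaling or proximity arguments to remove it. Such arguments do work for separable convex objectives, see Hochbaum and Shanthikumar [6]. We show that here the restriction cannot be removed unless P = NP, and we determine which convex ordered median objectives are affected.

For $v\in\mathbb R^n$, let $v_{(1)}\ge\dots\ge v_{(n)}$ be its sorted components, and put

$$S_k(v)=\sum_{i=1}^k v_{(i)},\qquad f_\lambda(v)=\sum_{i=1}^n\lambda_iv_{(i)}.$$

We consider the problem

$$\min_{x\in X}\ cx+f_\lambda(d\circ x),\qquad X=\{x\in\mathbb Z^n: Ax=b,\ l\le x\le u\}. \tag{1}$$

Here $A$ is totally unimodular, $b$ and $0\le l\le u$ are integral, $c$ and $d\ge0$ are rational, and $d\circ x=(d_1x_1,\dots,d_nx_n)$ is the vector of *loads*. All data are encoded in binary, and $L$ denotes the input length. The $k$-sum problem is the case $f_\lambda=S_k$.

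As in [15], $\lambda$ is *convex* if $\lambda_1\ge\dots\ge\lambda_n\ge0$. We call it *exceptional* if it is a multiple of $(1,\dots,1)$ or of $(1,0,\dots,0)$.

Our main result, Theorem 5.1, concerns the case $c=0$ and the feasible set

$$X_B=\{x\in\mathbb Z^n_+: x_1+\dots+x_n=B\}.$$

This set describes the ways of routing $B$ units over $n$ parallel arcs, or of assigning $B$ identical jobs to $n$ machines of different speeds. We give a single NP-hardness reduction that works for every nonexceptional convex $\lambda$. It covers the $k$-sum for all $2\le k\le n-1$, and every proper convex combination of the sum and the maximum (the centdian objectives).

We also examine whether a restriction on the costs can replace the bound on the variables. A polynomial bound on their magnitude cannot, but a fixed bound on the number of distinct coefficients $d_j$ can. Table 1 collects the results. We abbreviate the Exponential Time Hypothesis [7] as ETH.

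**Table 1** Summary of the results for Problem (1)

| Problem | Complexity | Reference |
|---|---|---|
| $k$-sum, polynomially bounded variables | Strongly polynomial | [15] |
| $k$-sum, $c=0$, polynomially bounded integers $d_j$ | NP-hard | Theorem 3.1 |
| $k$-sum, $q$ distinct positive $d_j$ | $g(q)\,k^qL^{O(1)}$ time for some function $g$ | Theorem 4.1 |
| The same, on circulations, with a linear term | No $g(q)L^{o(q/\log q)}$ algorithm under ETH | Theorem 4.2 |
| Nonexceptional convex $\lambda$, $c=0$, $X=X_B$ | NP-hard | Theorem 5.1, Corollary 5.1 |
| Exceptional $\lambda$, $c=0$ | Polynomial | Classical |

The closest earlier hardness results concern simultaneous Diophantine approximation, which Lagarias [8] proved NP-hard. Eisenbrand and Rothvoß [3] treated its one-sided version and deduced that linear optimization over a mixing set with arbitrary capacities is NP-hard. Their problem is close to the case $k=1$ of (1) with a linear term, and we share their idea of letting one scalar act as a common multiplier. A mixing set, however, offers a free cost and a free right-hand side for each integer variable. In Theorem 5.1 there is no linear term, there is only one right-hand side, and $\lambda$ is prescribed.

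The paper is organized as follows. Section 2 gives a reformulation of the $k$-sum problem. Sections 3 and 4 treat small cost coefficients and few distinct cost coefficients, respectively. Section 5, which can be read independently, proves the main theorem. Section 6 discusses the scope of the results.

## 2 A reformulation of the integer $k$-sum problem

Write $t_+=\max\{t,0\}$. We start from the well-known identity [1, 12, 15]

$$S_k(v)=\min_{r\in\mathbb R}\Big\{kr+\sum_j(v_j-r)_+\Big\}, \tag{2}$$

in which the minimum is attained at $r=v_{(k)}$. The optimal value of the $k$-sum problem is therefore $Z^*=\min_{r\ge0}Z(r)$, where

$$Z(r)=kr+\min_{x\in X}\Big\{cx+\sum_j(d_jx_j-r)_+\Big\}.$$

For $0\le\pi\le1$, define $\psi_\pi(t)=t_+-\pi t$. This function is convex, nonnegative and 1-Lipschitz, and $\psi_{1/2}(t)=|t|/2$.

**Lemma 2.1** *Let $J=\{j:d_j>0\}$. Suppose that $c_j=-\pi_jd_j$ for $j\in J$, where $\pi_j\in[0,1]$ and $k=\sum_{j\in J}\pi_j$ is a positive integer. Then, for every $x\ge0$,*

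$$cx+S_k(d\circ x)=\sum_{j\notin J}c_jx_j+\min_{r\in\mathbb R}\sum_{j\in J}\psi_{\pi_j}(d_jx_j-r). \tag{3}$$

*Proof* Since $k\le|J|$ and the loads are nonnegative, $S_k$ can be computed from the loads in $J$ alone. Apply (2) to these loads and substitute $kr=\sum_{j\in J}\pi_jr$. □

We call $\pi_j$ the *parameter* of variable $j$. In Sections 3 and 4.2 we specify instances by their parameters, which determine $k$ and the costs $c_j$ for $j\in J$.

If $\delta>0$ and $r=\delta t+\rho$, with $t\in\mathbb Z$ and $0\le\rho<\delta$, then

$$\min_{y\in\mathbb Z}\psi_\pi(\delta y-r)=\min\{\pi\rho,\ (1-\pi)(\delta-\rho)\}. \tag{4}$$

The minimum is attained at $\lfloor r/\delta\rfloor$ or $\lceil r/\delta\rceil$. Thus an integer variable that occurs in no equation contributes a periodic function of $r$ to (3).

## 3 The $k$-sum integer problem with small cost coefficients

The algorithm of [15] allows large costs and requires small variables. In this section we consider the opposite situation. We represent subsets by products of primes, a device also used by Plaisted [13].

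**Theorem 3.1** *The integer $k$-sum problem on totally unimodular systems, with $k$ part of the input, is NP-hard even if $c=0$ and the $d_j$ are integers bounded by a polynomial in $n$.*

*Proof* We reduce from the problem of deciding whether a graph $(V,E)$ without isolated vertices has a clique of size $h$, where $2\le h\le|V|$.

By Chebyshev's estimates, for some $Y\ge3$ polynomial in $|V|$ the interval $[Y,2Y]$ contains at least $h|V|$ primes. Split it into $h$ equal parts. One part contains $|V|$ primes, which we denote by $p_v$, $v\in V$. They satisfy

$$(p_{\max}/p_{\min})^h\le(1+1/h)^h<3\le p_{\min}.$$

Put $U=p_{\max}^h$. A product of $h$ of these primes is at most $U$, and a product of $h+1$ of them exceeds $U$.

For each edge $e=vw$, let $N_e=p_vp_w$. Introduce the following integer variables, with no equations:

- for each edge $e$, two variables in $[0,U]$, with coefficient $d_j=N_e$ and parameters $1/N_e$ and $1-1/N_e$;
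- $4|E|$ variables in $[1,U]$, with coefficient $1$ and parameter $1/2$.

Then $k=3|E|$. Fix $r$ in (3) and minimize over the variables. Those of the first kind contribute a $2|E|$-Lipschitz function of $r$. Those of the second kind contribute $2|E|$ times the distance from $r$ to $\{1,\dots,U\}$. Hence we may assume that $r\in\{1,\dots,U\}$.

Let $\rho$ be the remainder of $r$ modulo $N_e$. If $\rho=0$, the two variables of $e$ contribute zero. If $1\le\rho\le N_e-1$, then by (4) they contribute

$$\frac{\rho}{N_e}+\frac{N_e-\rho}{N_e}=1.$$

Consequently,

$$Z^*=\min_{r\in\{1,\dots,U\}}\big|\{e\in E: N_e\text{ does not divide }r\}\big|.$$

As $r$ varies, the sets $\{v:p_v\text{ divides }r\}$ are exactly the subsets of $V$ with at most $h$ elements. Therefore $Z^*\le|E|-\binom h2$ if and only if the graph has a clique of size $h$.

It remains to remove the linear term. Multiply $c$ and $d$ by two. Their entries are now nonzero integers of polynomial magnitude, and $c<0$. Let $n_0$ be the number of variables and $H=U(1+\max_jd_j)$. For each $j$, add a variable $\tilde x_j\in[0,H]$ with coefficient $|c_j|$, together with the equation $x_j+\tilde x_j=H$. The matrix $(I\ \ I)$ is totally unimodular, and every new load is at least as large as every old load. The sum of the $k+n_0$ largest loads is thus

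$$S_k(d\circ x)+cx+H\sum_j|c_j|,$$

which differs from the previous objective by a constant. □

## 4 The $k$-sum integer problem with few distinct cost coefficients

Let $\delta_1,\dots,\delta_q$ be the distinct positive values among the $d_j$, and let $J_i=\{j:d_j=\delta_i\}$. We make no assumption on their magnitude, on $c$, or on the size of $b$, $l$ and $u$. We assume that $X\neq\emptyset$, which can be checked by linear programming.

### 4.1 A polynomial algorithm for fixed $q$

We use Lenstra's theorem [9]: a rational mixed integer linear program with $q$ integer variables and any number of continuous variables can be solved in $g(q)L^{O(1)}$ time, for a computable function $g$.

**Theorem 4.1** *The integer $k$-sum problem on a totally unimodular system reduces to $\binom{k+q-1}{q}$ mixed integer programs, each with $q$ integer variables, and one linear program. In particular, it can be solved in $g(q)\,k^qL^{O(1)}$ time.*

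*Proof* Let $r\ge0$ and $t\in\mathbb Z^q$ satisfy

$$\delta_it_i\le r\le\delta_i(t_i+1),\qquad i=1,\dots,q. \tag{5}$$

Consider the following linear program in $(x,w,z)$:

$$
\begin{aligned}
\min\quad & kr+cx+\sum_{i=1}^q\Big[\big(\delta_i(t_i+1)-r\big)\sum_{j\in J_i}w_j+\delta_i\sum_{j\in J_i}z_j\Big]\\
\text{s.t.}\quad & Ax=b,\quad l\le x\le u,\\
& x_j-w_j-z_j\le t_i,\quad 0\le w_j\le1,\quad z_j\ge0,\qquad j\in J_i,\ i=1,\dots,q.
\end{aligned}\tag{6}
$$

Its matrix arises from $A$ by appending signed unit rows and columns, so it is totally unimodular. Hence (6) has an integral optimal solution.

By (5), the cost of $w_j$ lies in $[0,\delta_i]$. For an integer $x_j\le t_i$, it is optimal to take $w_j=z_j=0$. For an integer $x_j>t_i$, it is optimal to take $w_j=1$ and $z_j=x_j-t_i-1$. In both cases these two variables cost $(\delta_ix_j-r)_+$. The value of (6) is therefore $Z(r)$.

Now let $h\in\mathbb Z_+^q$ satisfy $\sum_ih_i\le k-1$. Define a program $P(h)$ by making the following changes to (6):

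- treat $r\ge0$ and $t\in\mathbb Z^q$ as variables, subject to (5);
- add the equations $\sum_{j\in J_i}w_j=h_i$;
- replace $\sum_{j\in J_i}w_j$ by the constant $h_i$ in the objective.

The program $P(h)$ is linear, and its only integer variables are $t_1,\dots,t_q$. Each of its feasible solutions is feasible for the corresponding program (6), with the same value. That value is at least $Z(r)\ge Z^*$.

Conversely, let $x^*$ be optimal for the $k$-sum problem. Let $r$ be its $k$-th largest load, let $t_i=\lfloor r/\delta_i\rfloor$, and choose $w,z$ as above. Then $w_j=1$ only if the load of $j$ exceeds $r$, which happens for at most $k-1$ indices. We obtain a feasible solution of value $Z^*$ to one of the programs $P(h)$.

Thus the best of these programs yields a pair $(r,t)$ with $Z(r)=Z^*$. By (2), an optimal vertex of (6) for this pair solves the $k$-sum problem. There are $\binom{k+q-1}{q}\le k^q$ choices of $h$. □

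*Remark 4.1* Let $\lambda$ be convex and put $\lambda_{n+1}=0$. Then $f_\lambda=\sum_k(\lambda_k-\lambda_{k+1})S_k$. If $k_0$ terms of this sum are nonzero, give each of them its own copy of $r,t,w,z$ and $h$. The matrix in (6) remains totally unimodular, and the same proof reduces (1) to at most $n^{qk_0}$ programs with $qk_0$ integer variables. Hence (1) is polynomial for fixed $q$ and $k_0$.

### 4.2 A lower bound on the exponent

A binary constraint satisfaction problem consists of variables over a finite domain and $e$ constraints. Each constraint lists the permitted pairs of values for two distinct variables. Satisfiability is W[1]-hard in the parameter $e$, since it includes the clique problem. Marx [10] proved that, under ETH, it cannot be decided in $g(e)L^{o(e/\log e)}$ time for any function $g$. We encode it by congruences, in the manner of Stockmeyer and Meyer [19].

**Theorem 4.2** *The integer $k$-sum problem with a linear term, and with $k$ part of the input, is W[1]-hard in the parameter $q$, even when $X$ is the set of integer circulations of a network with arc bounds. Under ETH, it has no algorithm with running time $g(q)L^{o(q/\log q)}$.*

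*Proof* Assign to the variables of the constraint satisfaction problem distinct odd primes of polynomial magnitude, each at least the domain size. An integer $r$ encodes an assignment through its remainders. Let $N_i$ be the product of the two primes of constraint $i$. Represent residues modulo $N_i$ in

$$I_i=\{-(N_i-1)/2,\dots,(N_i-1)/2\},$$

and let $V_i\subseteq I_i$ consist of the residues that do not encode a permitted pair. By the Chinese remainder theorem, the instance is satisfiable if and only if some integer $r$ has its residue outside $V_i$ for every $i$. This condition has period $P=\prod_iN_i$.

*The network.* For each $i$ we construct a block. Write $N=N_i$, put $\pi_v=1/2-v/N$ for $v\in V_i$, and define

$$\chi_i(a)=\sum_{v\in V_i}\Big[\tfrac12(a-v-1)_++\tfrac12(a-v+1)_+-\pi_v\big(a+\tfrac N2\big)\Big].$$

This function is convex and $N$-Lipschitz. For an integer $T\ge P$ chosen below, define $N'$ by $1/N'=1/N+1/(2T)$. The block has an entry node, an exit node, and the following arcs.

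1. There are $N$ parallel paths from the entry to the exit, each with $2N$ arcs. These arcs have coefficient $N$ and parameter $1/2$.
2. For $a=1,\dots,(N-1)/2$, there is an arc from the entry to the exit with linear cost $\chi_i(a)-\chi_i(a-1)$, and a reverse arc with linear cost $\chi_i(-a)-\chi_i(1-a)$. These arcs have bounds $[0,1]$ and coefficient zero. By convexity, the least cost of sending a net flow $a\in I_i$ through them is $\chi_i(a)-\chi_i(0)$.
3. There are loops with coefficient $N'$: $2N^2$ of them with parameter $1/2$, and one with parameter $\pi_v$ for each $v\in V_i$.

Join the blocks in series. Add one loop with coefficient $1$, choosing its parameter to make the sum of all parameters an integer. Let $K$ be the number of arcs with positive coefficient introduced so far, and set $T=8KP^2$. These arcs have bounds $[0,2T]$.

Close the series by a return path of $2K$ arcs, each with coefficient $1$, parameter $1/2$ and bounds $[T,T+P]$. The construction has polynomial size, and $q\le2e+1$.

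*The optimal value.* If the return path carries flow $\bar x$, it contributes $K|\bar x-r|$ to (3). The other terms together are $K$-Lipschitz in $r$, so $r=\bar x$ is a minimizer. We may therefore fix an integer $r\in[T,T+P]$, send $r$ units through each block, and minimize over each block separately. The additional loop then costs zero.

Consider block $i$, and write $r=Nt+\rho$ with $\rho\in I_i$. If its paths carry $x_1,\dots,x_N$, the arcs of the first two kinds cost

$$N\sum_{j=1}^N|Nx_j-r|+\chi_i(a)-\chi_i(0),\qquad\text{where } a=r-\sum_jx_j.$$

Since $2|\rho|\le N-1$, we have $|Nx_j-r|\ge|\rho|+|x_j-t|$. Moreover, $|a-\rho|\le\sum_j|x_j-t|$. As $\chi_i$ is $N$-Lipschitz, the choice $x_1=\dots=x_N=t$ is optimal. Its cost is

$$N^2|\rho|+\chi_i(\rho)-\chi_i(0). \tag{7}$$

Let $\gamma_\pi(\phi)=\min_{y\in\mathbb Z}\psi_\pi(y-\phi)$. This function is 1-Lipschitz and takes values in $[0,1]$. A loop of the third kind with parameter $\pi$ has least cost $N'\gamma_\pi(r/N')$. We have

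$$0\le N-N'\le\frac{N^2}{2T},\qquad 0\le\frac r{N'}-\frac rN-\frac12\le\frac P{2T}.$$

Up to an error of at most $P^2/T$, the cost of the loop is therefore

$$N\gamma_\pi\Big(\frac rN+\frac12\Big)=\min\Big\{\pi\Big(\frac N2+\rho\Big),\ (1-\pi)\Big(\frac N2-\rho\Big)\Big\}.$$

For $\pi=1/2$ this equals $N/4-|\rho|/2$. For $\pi=\pi_v$ it equals $\pi_v(\rho+N/2)-(\rho-v)_+$. Adding these values to (7), we obtain

$$\frac{N^3}2-\chi_i(0)+\sum_{v\in V_i}\Big[\tfrac12(\rho-v-1)_++\tfrac12(\rho-v+1)_+-(\rho-v)_+\Big].$$

The bracket equals $1/2$ if $\rho=v$ and zero otherwise.

Put $C=\sum_i\big(N_i^3/2-\chi_i(0)\big)$. The errors of all loops add up to at most $KP^2/T=1/8$. Hence $Z^*\le C+1/8$ if the instance is satisfiable, and $Z^*\ge C+3/8$ otherwise. □

## 5 The convex ordered median problem with a single equation

The preceding reductions choose $k$ and make use of bounds and auxiliary variables. We now prescribe the objective and allow only the feasible set $X_B$.

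We reduce from not-all-equal 3-satisfiability, which is NP-complete [18]. An instance is a formula with $p$ variables and $p'$ clauses of three literals. We call it *satisfiable* if some assignment gives each clause both a true and a false literal.

**Theorem 5.1** *There is a polynomial time algorithm with the following property. Given a formula as above and a nonexceptional convex vector $\lambda\in\mathbb Q^n$ with $n\ge4p+2p'+2$, it computes positive integers $d_1,\dots,d_n,B$ and a rational number $Z$ such that the formula is satisfiable if and only if*

$$\min_{x\in X_B}f_\lambda(d\circ x)\le Z.$$

In the construction, $n-1$ loads stay near a common level, and the remaining variable absorbs the rest of $B$. The coefficients are chosen so that, if integrality is ignored, moving the common level has almost no effect on the objective. The optimum is then decided by how nearly equal the $n-1$ loads can be made. We first show that this question is hard.

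### 5.1 A dispersion problem

Let $\mu_1\ge\dots\ge\mu_m$ be rational numbers with $\mu_1-\mu_m=1$ and mean $\bar\mu$. For $v\in\mathbb R^m$, define

$$\Phi(v)=\sum_{i=1}^m(\mu_i-\bar\mu)v_{(i)}=\frac1m\sum_{i<j}(\mu_i-\mu_j)\big(v_{(i)}-v_{(j)}\big).$$

Adding a multiple of the all-ones vector $\mathbf 1$ to $v$ leaves $\Phi(v)$ unchanged. The two expressions for $\Phi$ give, respectively,

$$|\Phi(v)-\Phi(v')|\le m\|v-v'\|_\infty,\qquad v_{(1)}-v_{(m)}\le m\,\Phi(v). \tag{8}$$

The next lemma encodes truth values by odd integers of least absolute value, as is common in hardness proofs for lattice problems (see [11, 20]).

**Lemma 5.1** *Let $m\ge4p+2p'+1$, $Q=6m^2$ and $\eta=1/(12Q)$. One can compute in polynomial time $a\in\mathbb Z^m$, $\beta\in\{0,1/2\}^m$ and a rational $\Theta\ge0$, with $\Theta+12\eta\le1/2$, such that:*

1. *if the formula is satisfiable, then $\Phi(\beta+\theta a+z)\le\Theta+\eta$ for some $\theta\in\mathbb R$ and $z\in\mathbb Z^m$;*
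2. *otherwise, $\Phi(\beta+\theta a+z)\ge\Theta+12\eta$ for all $\theta\in\mathbb R$ and $z\in\mathbb Z^m$.*

*Proof* Put $h=p+p'$. Consider the following affine forms in $y\in\mathbb R^p$:

- $h$ *test forms*: $y_i$ for each variable, and $\pm y_i\pm y_j\pm y_l$ for each clause, with the signs of its literals;
- $p$ *grid forms*: $(Qy_i+1)/2$ for each variable.

List these forms, then their negatives, and complete the list to length $m$ with zero forms. There is at least one zero form. Modulo $\mathbb Z^m$, the list equals $\beta+Gy$, where $\beta\in\{0,1/2\}^m$ and $G$ is an integer matrix whose rows have $\ell_1$-norm at most $Q/2$.

For $w\in\mathbb R^{h+p}$ we have

$$\Phi(w,-w,0)=\sum_{i=1}^{h+p}\omega_i|w|_{(i)},\qquad\text{where }\omega_i=\mu_i-\mu_{m+1-i}. \tag{9}$$

Here $1=\omega_1\ge\omega_2\ge\dots\ge\omega_{h+p}\ge0$. Set

$$\Theta=\frac{\omega_1+\dots+\omega_h}{Q},\qquad H=12mQ,\qquad a=G\,(H,H^2,\dots,H^p)^{\mathsf T}.$$

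Note that $\Theta+12\eta\le(h+1)/Q\le1/(6m)$.

Suppose that $\xi\in\{-1,1\}^p$ is a satisfying assignment. At $y=\xi/Q$, every test form equals $\pm1/Q$ and every grid form is an integer. By (9), $\Phi(\beta+Gy+z)=\Theta$ for some integral $z$.

Take $\theta=\sum_iy_iH^{-i}$. Since $Q$ divides $H$, the number $\theta H^i$ is congruent modulo one to $y_i$, up to an error of at most $2/(QH)$. Hence $\theta a$ is congruent to $Gy$ up to an error of at most $1/H$ in each coordinate. As $m/H=\eta$, statement 1 follows from (8).

For statement 2, suppose that the formula is unsatisfiable and that $v=\beta+\theta a+z$ satisfies $\Phi(v)<\Theta+1/Q$. The coordinates of $v$ are congruent modulo one to the values of our forms at $y=\theta(H,\dots,H^p)$. By (8), any two coordinates differ by less than $1/6$.

The coordinate of a zero form is an integer. Subtract it from all coordinates. They now lie in $(-1/2,1/2)$, so $v=(w,-w,0)$, where $|w_i|$ is the distance from the value of the $i$-th form to $\mathbb Z$. By (9), $\|w\|_\infty\le\Phi(v)<1/(6m)$.

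The grid forms now show that there are odd integers $\xi_i$ with $|Qy_i-\xi_i|<1/(3m)$. Replacing $y$ by $\xi/Q$ thus changes each test form by less than $1/(mQ)$.

At $\xi/Q$, the distance from each test form to $\mathbb Z$ is an odd multiple of $1/Q$, because $Q$ is even. If all these distances were $1/Q$, we would have $\xi_i\equiv\pm1\pmod Q$ for every $i$. The resulting signs would give each clause the sum $\pm1$ and would satisfy the formula. Hence all $h$ distances are at least $1/Q$, and one is at least $3/Q$. By (9),

$$\Phi(v)\ge\frac{\omega_1+\dots+\omega_h+2}{Q}-\frac{h}{mQ}\ge\Theta+\frac1Q,$$

a contradiction. □

### 5.2 Proof of Theorem 5.1

*Splitting the weights.* Since $\lambda$ is nonexceptional, $\lambda_2>0$ and $\lambda_1>\lambda_n$. Put $m=n-1$ and distinguish two cases.

- If $\lambda_2>\lambda_n$, let $\nu=\lambda_1$, $\mu=(\lambda_2,\dots,\lambda_n)$ and $\sigma=1$.
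- If $\lambda_2=\lambda_n$, let $\nu=\lambda_n$, $\mu=(\lambda_1,\dots,\lambda_{n-1})$ and $\sigma=-1$.

In both cases $\nu>0$, $\bar\mu>0$ and $\mu_1>\mu_m$. Scale $\lambda$ so that $\mu_1-\mu_m=1$. If $\bar\lambda$ denotes the mean of $\lambda$, then

$$\lambda_1\ge1,\qquad \sigma(\nu-\bar\lambda)\ge\frac{\lambda_1-\lambda_n}{n}\ge\frac1n. \tag{10}$$

Apply Lemma 5.1 to $\mu$ to obtain $a,\beta,\Theta$ and $\eta$.

*The instance.* We index the variables by $0,1,\dots,m$ and specify $s_j=1/d_j$. Put $s_0=\nu/\bar\mu$. Choose an integer

$$T\ge\max\{m/\eta^2,\ 6m/s_0\}$$

such that $s_0T$ and $\eta T/\bar\mu$ are integers. For a positive integer $D$, define

$$s_j=1+\varepsilon_j,\qquad\varepsilon_j=\frac{\kappa-a_j-\beta_j/T}{D},\qquad j=1,\dots,m,$$

where $\kappa$ is determined by the condition $\sum_j\varepsilon_j=\sigma\eta/(\bar\mu D)$. The number $\kappa$ does not depend on $D$. We can therefore choose $D$ so that

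$$D\ge4n,\qquad D\ge\frac{2m\|a\|_\infty}{\eta},\qquad\lambda_1m^2\|\varepsilon\|_\infty\le\frac\eta2. \tag{11}$$

In particular, $1/2\le s_j\le2$ for $j\ge1$. Finally, put

$$S=\sum_{j=1}^ms_j,\qquad R=DT,\qquad B=(s_0+S)R,\qquad F=n\bar\lambda R,\qquad Z=F+\Theta+7\eta.$$

The choice of $T$ makes $B$ a positive integer. All these numbers can be computed in polynomial time. Multiplying $d$ and $Z$ by a common denominator of the $d_j$ makes $d$ integral, so we may work with the rational coefficients.

*Three estimates.* Let $x=(x_0,x')\in\mathbb Z\times\mathbb Z^m$ have coordinate sum $B$. For the moment we do not require $x\ge0$. Let $v_0=x_0/s_0$ and $v=(x_1/s_1,\dots,x_m/s_m)$ be the loads, and write $f=f_\lambda(v_0,v)$. Define

$$r=\frac1S\sum_{j=1}^mx_j,\qquad\theta=\frac{\sigma(R-r)}D,\qquad E=\sum_{j=1}^m\varepsilon_j(v_j-r).$$

The equation $s_0v_0+Sr=(s_0+S)R$ gives

$$r=R-\sigma D\theta,\qquad v_0=R+\sigma\frac S{s_0}D\theta,\qquad\sigma(v_0-r)=\Big(1+\frac S{s_0}\Big)D\theta. \tag{12}$$

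Since $\nu/s_0=\bar\mu$ and $S-m=\sigma\eta/(\bar\mu D)$, it follows that

$$\nu v_0+m\bar\mu r=F+\eta\theta. \tag{13}$$

The number $r$ is the mean of $v_1,\dots,v_m$ with weights $s_1,\dots,s_m$. Hence $\sum_{j=1}^mv_j=mr-E$. By (8) and (11), we also have

$$|v_j-r|\le m\,\Phi(v)\quad(j=1,\dots,m),\qquad\lambda_1|E|\le\frac\eta2\Phi(v). \tag{14}$$

Our first estimate follows from the rearrangement inequality and (13):

$$f\ \ge\ \nu v_0+\sum_{i=1}^m\mu_iv_{(i)}\ =\ F+\eta\theta+\Phi(v)-\bar\mu E. \tag{15}$$

Equality holds if $\sigma(v_0-v_j)\ge0$ for all $j$.

For the second estimate, $f$ is at least $\bar\lambda$ times the sum of all loads. Since $m(\bar\lambda-\bar\mu)=\nu-\bar\lambda$, this gives

$$f\ \ge\ \bar\lambda(v_0+mr-E)\ =\ F+\eta\theta-(\nu-\bar\lambda)(v_0-r)-\bar\lambda E.$$

By (10), (11), (12) and (14), we conclude that

$$f\ge F+(4-\eta)|\theta|-\frac\eta2\Phi(v)\qquad\text{whenever }\theta<0. \tag{16}$$

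The third estimate relates $v$ to the dispersion problem. Put

$$w=\beta-\sigma\theta a+(x'+Ta),$$

which has the form considered in Lemma 5.1. From $v_j=x_j-\varepsilon_jr-\varepsilon_j(v_j-r)$ and $r=D(T-\sigma\theta)$ we obtain

$$v_j=w_j-\kappa(T-\sigma\theta)-\frac{\sigma\theta\beta_j}{T}-\varepsilon_j(v_j-r).$$

The term containing $\kappa$ is the same for all $j$ and does not affect $\Phi$. By (8), (11), (14) and $T\ge m/\eta^2$,

$$|\Phi(v)-\Phi(w)|\le\eta^2|\theta|+\frac\eta2\Phi(v). \tag{17}$$

*A solution of value at most $Z$ implies satisfiability.* Suppose that $x\in X_B$ and $f\le Z$. By (14) and (15),

$$\eta\theta+\Big(1-\frac\eta2\Big)\Phi(v)\le\Theta+7\eta\le\frac12. \tag{18}$$

In particular, $\theta\le1/\eta$. If $\theta<-1$, then (18) gives $\Phi(v)\le2|\theta|$. Then (16) gives $f\ge F+(4-2\eta)|\theta|>Z$, which is impossible. Thus $-1\le\theta\le1/\eta$.

Returning to (18), we find $(1-\eta/2)\Phi(v)\le\Theta+8\eta\le1/2$. This gives first $\Phi(v)\le1$ and then $\Phi(v)\le\Theta+9\eta$. By (17),

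$$\Phi(w)\le\Theta+9\eta+\eta+\frac\eta2<\Theta+12\eta.$$

By Lemma 5.1, the formula is satisfiable.

*Satisfiability implies a solution of value at most $Z$.* Since $a$ is integral, the multiplier in statement 1 of Lemma 5.1 may be shifted by any integer. Hence there are $\theta^*\in[1,2]$ and $z\in\mathbb Z^m$ with

$$\Phi(\beta-\sigma\theta^*a+z)\le\Theta+\eta.$$

For an integer $t$, put $x'=z-Ta+t\mathbf 1$ and $x_0=B-\sum_{j=1}^mx_j$. As $t$ ranges over $\mathbb Z$, the corresponding values of $\theta$ form an arithmetic progression with spacing $m/(SD)\le2/D$. Choose $t$ so that $\theta^*\le\theta\le\theta^*+2/D$. Then $1\le\theta\le3$, and by (8) and (11),

$$\Phi(w)\le\Theta+\eta+\frac{2m\|a\|_\infty}{D}\le\Theta+2\eta.$$

Now (17) gives $(1-\eta/2)\Phi(v)\le\Theta+2\eta+3\eta^2$. It follows that $\Phi(v)\le1$, and then that $\Phi(v)\le\Theta+3\eta$.

We check that $x\ge0$. By (12), $r\ge D(T-3)\ge D$. By (14), $|v_j-r|\le m<D$, so $v_j>0$ for $j\ge1$. Since $S\le2m$, we also have $v_0\ge D(T-6m/s_0)\ge0$. Thus $x\in X_B$.

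Finally, (12) gives $\sigma(v_0-r)\ge D$, so $\sigma(v_0-v_j)>0$ for all $j\ge1$. Equality therefore holds in (15), and

$$f\le F+3\eta+(\Theta+3\eta)+\frac\eta2\le Z.$$

This completes the proof. □

### 5.3 Consequences

**Corollary 5.1** *Let $\lambda^{(n)}\in\mathbb Q^n$, $n\ge1$, be convex vectors computable in time polynomial in $n$, and let $c=0$.*

1. *If $\lambda^{(n)}$ is exceptional for every $n$, Problem (1) is polynomially solvable on all totally unimodular systems.*
2. *If $\lambda^{(n)}$ is nonexceptional for all sufficiently large $n$, Problem (1) is NP-hard already on $X_B$. Under ETH, it has no $2^{o(n)}L^{O(1)}$ time algorithm.*

*In particular, statement 2 applies to the $k$-sum problem for every fixed $k\ge2$, and for every polynomial time computable choice of $k$ with $2\le k\le n-1$.*

*Proof* The minisum problem is a linear program. For the minimax problem, scale $d$ to be integral and perform binary search on the optimal value $r$. Each step tests feasibility after imposing $x_j\le\lfloor r/d_j\rfloor$ for all $j$ with $d_j>0$.

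Statement 2 follows from Theorem 5.1 with $n=O(p+p')$. By the sparsification lemma [7] and the standard linear-size reduction from 3-SAT, ETH excludes a $2^{o(p+p')}$ time algorithm for not-all-equal 3-satisfiability. □

When a linear term is allowed, the maximum ceases to be an exception.

**Corollary 5.2** *Let $\lambda^{(n)}\in\mathbb Q^n$ be nonincreasing vectors, with entries of any sign, computable in time polynomial in $n$. If they are nonconstant for all sufficiently large $n$, then Problem (1) is NP-hard on $X_B$, even with $c\ge0$.*

*Proof* Choose a rational $t>0$ with $\lambda_n+t>0$, and take $c=td$. Then $cx+f_\lambda(d\circ x)=f_{\lambda+t\mathbf 1}(d\circ x)$, and $\lambda+t\mathbf 1$ is convex and nonexceptional. □

*Remark 5.1* The objective $cx+S_k(d\circ x)$ is the worst-case cost in the model of Bertsimas and Sim [1] when at most $k$ cost coefficients may deviate. The corresponding fractional flow problem is strongly polynomial [15]. By Corollary 5.2, the integer flow problem is NP-hard for every fixed $k\ge1$, even on two nodes joined by uncapacitated parallel arcs.

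## 6 Concluding remarks

For each rational $r\ge0$, the value $Z(r)$ is given by the linear program (6). The difficulty of integer $k$-sum optimization on totally unimodular systems therefore lies entirely in finding the threshold $r$. It was observed in [15] that $Z$ need not be unimodal. Our results show that, unless P = NP, no polynomial time procedure can even list a set of candidates that is guaranteed to contain an optimal threshold.

The hardness concerns exact optimization, and for the $k$-sum it necessarily relies on large numbers, in view of the algorithm of [15]. Approximation is easy when $c\ge0$, by the usual rounding of thresholds (see, for instance, [2]). Indeed, let $d$ be integral, and let $r^*$ be the $k$-th largest load of an optimal solution. Then $kr^*\le Z^*$, and $Z(r)\le Z^*+k(r-r^*)$ for $r\ge r^*$. Trying $r=0$ and the powers of $1+\epsilon$ between $1$ and $(1+\epsilon)\max_jd_ju_j$ gives a fully polynomial approximation scheme.

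Two questions remain open. First, Theorem 3.1 has small coefficients but unbounded $k$, whereas Theorem 5.1 allows $k=2$ but uses large coefficients. We do not know the complexity when $k$ is fixed and the coefficients are polynomially bounded. Second, our classification covers convex weight vectors, and Corollary 5.2 covers nonincreasing ones. The general ordered median function [14], whose weights need not be sorted, is not classified here.
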